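\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{A Signed Product Construction Giving Shorter Codes for the
Shannon Capacity of $C_7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We refine the gadgets of Gao~\cite{gao} and prove a new product lemma
for them. The lemma gives an explicit independent set in $C_7^{90}$
whose rate exceeds that of Gao's set in $C_7^{200}$. It also gives
explicit sets in $C_7^{120}$ and $C_7^{200}$ whose rates exceed that of
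Tandon's set in $C_7^{500}$~\cite{tandon}. When the dimension is not
restricted, the same construction yields
\[
\Theta(C_7)>3.258854,
\]
slightly more than the conditional bound recently proposed
in~\cite{pulikkoonattu}. All finite data are printed in the paper and
can be checked without a computer search.
\end{abstract}

\section{Introduction}

Call two vertices of a graph \emph{confusable} if they are equal or
adjacent. In the strong product $G\boxtimes G'$, two pairs are
confusable when they are confusable in both coordinates. We write $G^d$
for the strong product of $d$ copies of $G$, and $\alpha$ for the
independence number. An independent set of size $M$ in $G^d$ has
\emph{rate} $M^{1/d}$, and the Shannon capacity~\cite{shannon} is the
supremum of the rates:
\[
\Theta(G)=\sup_{d\ge1}\alpha(G^d)^{1/d}.
\]
For the cycle $C_7$ on $\Z_7$, Lov\'asz~\cite{lovasz} proved
$\Theta(C_7)<3.3177$. The recent lower bounds all start from the $367$
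words in $C_7^5$ found by Polak and Schrijver~\cite{ps}. Itty, Rosin,
Carstensen, and Reichman~\cite{itty} obtained $367^2+64$ words in
$C_7^{10}$. Gao~\cite{gao} made their construction recursive and reached
the rate $3.258789\ldots$ in dimension $200$. Buys, Polak, and
Zuiddam~\cite{bpz} raised this to $3.258805\ldots$ in the same
dimension, and later to $3.258827\ldots$ with more general combining
rules (see~\cite[Table~1]{tandon}). Tandon~\cite{tandon} reached
$3.258832\ldots$ in dimension $500$. Most recently,
Pulikkoonattu~\cite{pulikkoonattu}, modifying a matching construction of
Abdul-Hadi, proposed the bound $3.2588521\ldots$, subject to a counting
estimate.

This note shows that rates of this quality occur in much lower
dimensions. In Gao's gadget, each of eight movable words has two
positions, and the two are treated alike. In $C_7^5$ they are quite
different: one position is confusable with a single word of the
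auxiliary set, and the other with five or six. We record the difference
in Definition~\ref{def:signed} and use it in Lemma~\ref{lem:merge}, a
product in which more words stay movable than in Gao's. We obtain the
following.

\begin{theorem}\label{thm:main}
There are explicit independent sets showing that
\[
\alpha(C_7^{90})>3.258806^{90},\qquad
\alpha(C_7^{120})>3.258836^{120},\qquad
\alpha(C_7^{200})>3.258837^{200}.
\]
Moreover,
\[
\Theta(C_7)>3.258854 .
\]
\end{theorem}

Thus the two $200$-dimensional bounds above are passed in dimension
$90$, and the $500$-dimensional bound in dimension $120$. This reduction
in length is the main improvement. The last inequality is unconditional,
but it exceeds the value proposed in~\cite{pulikkoonattu} by only about
$2\cdot10^{-6}$. The three sets are constructed in
Sections~\ref{sec:gadgets} through~\ref{sec:iteration}, and the last
inequality is proved in Section~\ref{sec:blanks}.

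\section{Gadgets}\label{sec:gadgets}

Two vertex sets $E,F$ are \emph{separated}, written $E\perp F$, if no
vertex of $E$ is confusable with a vertex of $F$. Separated sets are
disjoint, and a union of pairwise separated independent sets is
independent. In a strong product, $E\times E'\perp F\times F'$ whenever
$E\perp F$ or $E'\perp F'$.

Vertices may carry positive weights, which multiply in products, and
$|E|$ denotes the total weight of $E$. All weights equal $1$ until
Section~\ref{sec:blanks}. In this section and the next, the indices
$i,j$ are taken modulo $2$.

We use Gao's gadgets in a form with seven families, an idea due to Buys,
Polak, and Zuiddam (see~\cite{tandon}).

\begin{definition}[Gadget]\label{def:gadget}
A gadget in $G$ is a tuple $(B,O,P_0,P_1,N,S_0,S_1)$ of independent
sets, with $|P_0|=|P_1|$, such that
\begin{enumerate}
\item each of $B,N$ is separated from each of $O,P_0,P_1$;
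\item $N,S_0,S_1$ are pairwise separated;
\item $P_i\perp S_{i+1}$ for both $i$.
\end{enumerate}
We put $S=S_0\cup S_1$.
\end{definition}

In the language of~\cite{gao}, $B\cup O$ is the code, $P_0$ and $P_1$
are the transversals, and $N\cup S$ is the auxiliary set. It will matter
that $O$ may be larger than $P_0$.

\begin{definition}[Signed gadget]\label{def:signed}
A signed gadget is a gadget with $O\in\{P_0,P_1\}$, together with
partitions
\[
P_i=R_i\mathbin{\dot\cup}Q_{i+1},\qquad
S_i=W_i\mathbin{\dot\cup}A_{i+1},\qquad |R_i|=|Q_i|,
\]
and an independent set $Y$. Writing $Q=Q_0\cup Q_1$, $W=W_0\cup W_1$, and
$A=A_0\cup A_1$, we require
\[
R_0\perp R_1,\qquad W\perp Q,\qquad Y\perp Q,\qquad Y\perp A.
\]
\end{definition}

Informally, a movable word of sign $i$ has one position in $R_i$ and one
in $Q_i$. The first position meets the auxiliary set only in $W_i$, and
the second only in $A_i$. The choice of $O$ in a signed gadget is free,
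since $P_0$ and $P_1$ both satisfy the conditions imposed on it.

\section{The product lemmas}\label{sec:product}

Throughout this section, unprimed sets belong to a gadget in $G$, primed
sets to a gadget in $G'$, and starred sets lie in $G\boxtimes G'$. The
first lemma is the construction of~\cite{itty,gao}.

\begin{lemma}\label{lem:code}
For any two gadgets, the seven sets
\begin{equation}\label{eq:code}
B\times B',\quad O\times N',\quad N\times O',\quad
P_{i+1}\times S_i',\quad S_i\times P_i'\qquad(i=0,1)
\end{equation}
are pairwise separated. Their union, the \emph{product code}, is
therefore independent, and its size is
\[
|B||B'|+|O||N'|+|N||O'|+|P_0||S'|+|S||P_0'|.
\]
\end{lemma}

\begin{proof}
Condition~1 separates $B\times B'$ from the other six sets. Conditions~1
and~2 separate $O\times N'$ from the five sets after it in the second
coordinate, and $N\times O'$ from the four sets after it in the first.
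Condition~2 separates $P_1\times S_0'$ from $P_0\times S_1'$, and
$S_0\times P_0'$ from $S_1\times P_1'$. Finally, condition~3 separates
$P_{i+1}\times S_i'$ from $S_j\times P_j'$, in the first coordinate if
$j=i$ and in the second if $j=i+1$.
\end{proof}

Next, Gao's product can be oriented so that it preserves signs. The
freedom to choose the set $Z'$ below is an instance of Tandon's
heterogeneity principle~\cite{tandon}.

\begin{lemma}\label{lem:signed}
Let $\cH,\cH'$ be signed gadgets, and let $Z'$ be any independent set in
$G'$. The following sets form a signed gadget $\cH\cdot\cH'$:
\begin{align*}
B^*&=(B\times B')\cup\bigcup_i(P_{i+1}\times S_i')
     \cup\bigcup_i(S_i\times P_i'),\\
F^*&=(F\times N')\cup(N\times F')
     \qquad\text{for }F=R_i,Q_i,W_i,A_i,\\
N^*&=(N\times N')\cup(S\times S'),\\
Y^*&=(N\times Y')\cup(W\times Z')\cup(A\times S').
\end{align*}
All displayed unions are disjoint.
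\end{lemma}

\begin{proof}
Each of the eight families $F$ is separated from $N$. Hence each $F^*$
is independent, and $E^*\perp F^*$ whenever $E\perp F$ and
$E'\perp F'$. This gives every requirement that involves only these
eight families, including the independence of $P_i^*$ and $S_i^*$.
Clearly $|R_i^*|=|Q_i^*|$.

The two parts of $N^*$ are separated because $N\perp S$. Both are
separated from $F^*$: for $N\times N'$ use $N\perp F$ and $N'\perp F'$,
and for $S\times S'$ use $S'\perp N'$ and $S\perp N$.
Lemma~\ref{lem:code}, applied with $O=P_j$ and $O'=P_j'$, shows that
$B^*$ is independent and separated from $P_j^*$.

The three parts of $Y^*$ are pairwise separated in the first coordinate.
Let $F$ be $Q_i$ or $A_i$. The three parts are separated from
$F\times N'$ by $N\perp F$, $W\perp F$, and $S'\perp N'$, respectively.
They are separated from $N\times F'$ by $Y'\perp F'$, $W\perp N$, and
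$A\perp N$.
\end{proof}

In Lemma~\ref{lem:signed}, a word stays movable only when it is paired
with a word of $N$ or $N'$. The new product keeps it movable in two
further situations.

\begin{lemma}\label{lem:merge}
Let $\cH$ be a signed gadget in $G$, and let $\cG'$ be any gadget in
$G'$. The following sets form a gadget $\cH\circ\cG'$:
\begin{align*}
B^*&=(B\times B')\cup\bigcup_i(R_{i+1}\times S_i'),\\
O^*&=(O\times N')\cup(N\times O')\cup\bigcup_i(Q_i\times S_i')
     \cup\bigcup_i(S_i\times P_i'),\\
P_j^*&=(B\times P_j')\cup(P_j\times N')\cup(R_j\times S_j')
     \cup(Q_{j+1}\times S_{j+1}'),\\
N^*&=N\times N',\\
S_0^*&=(Y\times S_0')\cup(W_0\times N')\cup(A_1\times B')
     \cup(Q_0\times P_1'),\\
S_1^*&=(Y\times S_1')\cup(W_1\times N')\cup(A_0\times B').
\end{align*}
All displayed unions are disjoint.
\end{lemma}

\begin{proof}
Since $P_{i+1}=R_{i+1}\mathbin{\dot\cup}Q_i$, the sets $B^*$ and $O^*$
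partition the product code~\eqref{eq:code}. They are therefore
independent and separated.

Consider $P_j^*$. Its first part is separated from the other three
because $B\perp P_j$. Those three are pairwise separated in the second
coordinate. Thus $P_j^*$ is independent, and its size
\[
|B||P_0'|+|P_0||N'|+|R_0||S_0'|+|R_1||S_1'|
\]
does not depend on $j$.

We now check that $P_j^*\perp B^*$. The part $B\times P_j'$ is separated
from $B\times B'$ in the second coordinate, and from
$R_{i+1}\times S_i'$ in the first. The other three parts are separated
from $B\times B'$ in the first coordinate. They are separated from the
sets $R_{i+1}\times S_i'$ in the second coordinate, with two exceptions:
\[
R_j\times S_j'\ \text{ and }\ R_{j+1}\times S_j',
\qquad
Q_{j+1}\times S_{j+1}'\ \text{ and }\ R_j\times S_{j+1}'.
\]
For the first we use $R_0\perp R_1$. For the second, $Q_{j+1}$ and $R_j$
are disjoint subsets of the independent set $P_j$.

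Every part of $O^*$ or $P_j^*$ has its first factor inside one of
$O,P_0,P_1$, or its second factor inside one of $O',P_0',P_1'$. Hence it
is separated from $N^*$. This proves condition~1.

For condition~2, group the parts of $N^*,S_0^*,S_1^*$ into the four sets
\[
(N\cup W)\times N',\qquad Y\times S',\qquad A\times B',\qquad
Q_0\times P_1'.
\]
Each is independent and is the disjoint union of the parts that it
collects. The first two are separated because $N'\perp S'$, and the last
two because $B'\perp P_1'$. Each of the first two is separated from each
of the last two, because $N$, $W$, and $Y$ are separated from both $A$
and $Q$. So $N^*,S_0^*,S_1^*$ are independent and pairwise separated.

It remains to prove $P_j^*\perp S_{j+1}^*$. The columns of the following
table are the parts of $P_j^*$, and its rows are the parts of
$S_{j+1}^*$. Each entry is a coordinate in which the two parts are
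separated.
\[
\begin{array}{l|cccc}
 &B\times P_j'&P_j\times N'&R_j\times S_j'&Q_{j+1}\times S_{j+1}'\\ \hline
Y\times S_{j+1}'&2&2&2&1\\
W_{j+1}\times N'&2&1&2&2\\
A_j\times B'&2&1&1&1\\
Q_0\times P_1'\quad(j=1\text{ only})&1&2&1&2
\end{array}
\]
The entries $2$ are conditions on $\cG'$. The entry $1$ in the first row
is $Y\perp Q$. Those in the next two rows follow from
$W_{j+1}\cup A_j=S_{j+1}\perp P_j$. Those in the last row are
$Q_0\perp B$ and $Q_0\perp R_1$.
\end{proof}

\section{The five-dimensional base gadget}\label{sec:base}

We need to know the neighbors of individual words, so we describe a
$367$-word set in full. It comes from the $382$-point set of Polak and
Schrijver~\cite{ps}, in coordinates that make it cyclic. Words of
$\Z_7^5$ are written as strings of digits, and $\sigma$ is the cyclic
shift to the left.

For an odd residue $k$ modulo $764$, let $U(k)=((-7)^ik)_{0\le i\le4}$,
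with entries reduced to $[-381,381]$. Replace each entry by $0$, $\pm1$,
$\pm2$, or $\pm3$, keeping its sign, according as its absolute value
lies in
\[
[1,53],\qquad[55,163],\qquad[165,271],\qquad\text{or}\qquad[273,381].
\]
Call the result $c(k)\in\Z_7^5$. Since $(-7)^5\equiv1\pmod{764}$, we
have $c(-7k)=\sigma c(k)$ as well as $c(-k)=-c(k)$. The table lists one
$k$ from each orbit under multiplication by $-1$ and $-7$. The orbit of
$191$ has two elements, and the other $38$ orbits have ten.
\[
\begin{array}{rc|rc|rc|rc|rc}
k&c(k)&k&c(k)&k&c(k)&k&c(k)&k&c(k)\\ \hline
1&00041&19&06235&43&04551&65&13162&135&15532\\
3&00153&23&06352&45&04663&71&12411&137&15634\\
5&00255&25&05454&51&04212&73&12523&151&14514\\
9&06402&27&05566&53&04314&75&12625&177&23242\\
11&06504&33&05115&55&13426&81&12144&191&22222\\
13&06616&37&05332&57&13531&83&12256&255&25243\\
15&06021&39&04434&59&13543&85&12361&275&33442\\
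17&06133&41&04446&61&13645&131&16315&&
\end{array}
\]
Let $C$ consist of all cyclic shifts of the words $\pm c(k)$, for the
listed $k$ other than $23,39,55,137$, together with all cyclic shifts of
\[
-c(23)=01425,\qquad \pm15534,\qquad 03426,\qquad 05352 .
\]
Thus $|C|=342+25=367$. Put
\[
a=13543,\qquad q=03443,\qquad r=63442 .
\]
Comparison with the list gives the following neighborhoods. The
underlined words lie in $-C$ but not in $C$.
\begin{equation}\label{eq:nbrs}
\begin{array}{c|l}
x&\text{words of }C\cup(-C)\text{ confusable with }x\\ \hline
15534&15534\\
03426&03426,\ \underline{02425},\ \underline{63520}\\
05352&05352,\ \underline{06352},\ \underline{04351}\\
q&a\\
r&03331,\ 04551,\ 54433,\ 52432,\ 53452,\ \underline{04351}
\end{array}
\end{equation}

\begin{lemma}\label{lem:C}
The set $C$ is independent in $C_7^5$.
\end{lemma}

\begin{proof}
The first three rows of~\eqref{eq:nbrs} deal with the shifts of
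$\pm15534$, $03426$, and $05352$. It is therefore enough to show that if
$k\ne k'$ and $c(k),c(k')$ are confusable, then $k$ or $k'$ lies in the
orbit of $39$, $55$, or $137$.

The residues rounded to two consecutive digits span an arc of length
$216$, except that those rounded to $\pm3$ span an arc of length $218$.
Write $k'-k=2s$, and let $\|\cdot\|$ be the distance to the nearest
multiple of $382$. The five numbers $\|7^is\|$ then lie in $[1,109]$,
and the map $f(x)=\|7x\|$ permutes them cyclically.

Suppose that all five are at least $16$. Since $f>109$ on
$[16,38]\cup[71,93]$, they lie in $E_1=[39,70]\cup[94,109]$. The
elements of $E_1$ that $f$ maps into $E_1$ form
\[
E_2=[39,41]\cup[45,49]\cup[61,64]\cup[68,70]\cup[94,95]\cup[100,103].
\]
The elements of $E_2$ mapped into $E_2$ form
$E_3=\{40,41,48,49,61,68,69,100\}$. No element of $E_3$ is mapped into
$E_3$, which is a contradiction. So one of the five numbers is at most
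$15$. The $f$-orbits of $2,3,4,5,6,9,11,12,13,14,15$ contain,
respectively,
\[
164,\ 147,\ 186,\ 137,\ 148,\ 165,\ 157,\ 176,\ 127,\ 164,\ 179,
\]
while $7$ and $10$ lie in the orbits of $1$ and $8$. After a cyclic
shift and possibly an exchange of $k$ and $k'$, we may thus assume
$s\in\{1,8\}$.

The last entry of $U(k')-U(k)$ is now $218$ or $216$ modulo $764$. Up to
replacing $(k,k')$ by $(-k',-k)$, the last entries of $U(k)$ and $U(k')$
must be one of
\[
(-53,163),\quad(55,271),\quad(165,381),\quad(273,-275),\quad(273,-273).
\]
Each pair contains $163$, $55$, $381$, or $273$. The first of these lies
in the orbit of $137$, and the last two in the orbit of $39$.
\end{proof}

Let $g=-\sigma$, an automorphism of $C_7^5$ of order $10$, and define
another automorphism by
\[
\varphi(x_0,\ldots,x_4)=-(x_0,x_3,x_1,x_4,x_2).
\]
Put $J_0=\{0,1,2,3,4\}$ and $J_1=\{6,7,8\}$, and set
\[
R_i=\{g^jr:j\in J_i\},\qquad
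Q_i=\{g^jq:j\in J_i\},\qquad
A_i=\{g^ja:j\in J_i\}.
\]
Let $W_i$ be the set of words of $C$ that are confusable with a word of
$R_i$. Finally, put
\[
B=\varphi(C)\setminus(R_0\cup R_1),\qquad
N=C\setminus(W\cup A),\qquad Y=C\setminus A .
\]

\begin{proposition}[Base gadget]\label{prop:base}
These sets form a signed gadget $\cH_1$ in $C_7^5$, with $|B|=|Y|=359$,
$|N|=322$, and
\begin{equation}\label{eq:ratios}
|R_0|=|Q_0|=|A_0|=5,\quad |R_1|=|Q_1|=|A_1|=3,\quad
|W_0|=23,\quad |W_1|=14 .
\end{equation}
\end{proposition}

\begin{proof}
The set $C\cup(-C)$ is invariant under $g$. By~\eqref{eq:nbrs}, the only
word of $C$ confusable with $g^jq$ is $g^ja$. We have
$\varphi\sigma=\sigma^2\varphi$, so $\varphi$ normalizes the group
generated by $g$. Also $\varphi(q)=q$ and $\varphi(a)=r$. Hence the only
word of the independent set $\varphi(C)$ confusable with $g^jq$ is
$g^jr$. It follows that $B,R_0,R_1$ are pairwise separated, that
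$B\perp Q$, and that $R_i\perp Q_{i+1}$.

The word $g^jq$ has one digit $0$, and its other digits are $3$ or $4$.
The position of the $0$ determines $j$ modulo $5$. The elements of each
$J_i$ are distinct modulo $5$, so $Q_0$ and $Q_1$ are independent, and
therefore so are $P_0$ and $P_1$.

Let $w=52432$, so that $gw=53452$. By~\eqref{eq:nbrs}, the words of $C$
confusable with $g^jr$ are
\[
g^j(03331),\quad g^j(04551),\quad g^j(54433),\quad g^jw,\quad g^{j+1}w,
\]
together with $g^j(04351)$ when $j$ is odd. The words $03331$, $04551$,
$54433$, $04351$, $w$, and $a$ lie in six different $g$-orbits of size
ten. The set $W_0$ contains $g^jw$ for $0\le j\le5$, and $W_1$ contains
it for $6\le j\le9$. Consequently $W_0,W_1,A_0,A_1$ are disjoint, with
$|W_0|=15+6+2$ and $|W_1|=9+4+1$.

The sets $N,W_0,W_1,A_0,A_1$ partition the independent set $C$. The
words of $C$ confusable with $R_i$ are those of $W_i$, and the words
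confusable with $Q_i$ are those of $A_i$. All remaining separations
follow.
\end{proof}

\begin{remark}[Relation to the earlier gadgets]
Without its signs, $\cH_1$ has the parameters of the gadget
of~\cite{bpz}. Subtracting $(2,0,2,0,2)$ and negating coordinates $1$
and $3$ turns the eight private pairs of~\cite{itty,gao} into eight of
the ten pairs $\{g^ja,g^jq\}$. The use of an automorphic copy of the
code as the auxiliary set is also from~\cite{itty}.
\end{remark}

\begin{remark}[Dimension fifteen]
The gadget $\cH_1\circ\cH_1$ has
\[
(|B|,|O|,|P_0|,|N|,|S|)=(129054,\,5699,\,5635,\,103684,\,30981).
\]
Its product code with $\cH_1$ gives $\alpha(C_7^{15})\ge49496359$. Gao's
recursion, applied to the gadget of~\cite{bpz}, gives $49495055$.
\end{remark}

\section{Iteration and the three codes}\label{sec:iteration}

From now on, the size of a set in $C_7^{5k}$ is divided by $367^k$.
Define signed gadgets $\cH_k$ in $C_7^{5k}$ by
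\[
\cH_2=\cH_1\cdot\cH_1,\quad
\cH_3=\cH_1\cdot\cH_2,\quad
\cH_k=\cH_2\cdot\cH_{k-2}\ \ (4\le k\le7),\quad
\cH_{10}=\cH_4\cdot\cH_6,
\]
taking $Z'=B'\cup P_0'$ in each use of Lemma~\ref{lem:signed}. That
lemma preserves the ratios between the sizes in~\eqref{eq:ratios}. All
sizes are therefore determined by $(b,t,n,y)=(|B|,|P_0|,|N|,|Y|)$, which
equals $(359,8,322,359)/367$ for $\cH_1$ and satisfies
\begin{equation}\label{eq:rec1}
\begin{aligned}
b^*&=bb'+\tfrac{45}{4}tt',&\qquad t^*&=tn'+nt',\\
n^*&=nn'+\bigl(\tfrac{45}{8}\bigr)^2tt',&
y^*&=ny'+\tfrac{37}{8}t\,|Z'|+\tfrac{45}{8}tt'.
\end{aligned}
\end{equation}
These formulas have nonnegative coefficients, so rounding down at every
step gives lower bounds. The results are below. The last column is used
only in Section~\ref{sec:blanks}, and entries that are not needed are
omitted.
\[
\begin{array}{r|cccc|c}
k&b_k&t_k&n_k&y_k&y_k^+\\ \hline
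2&.96222408&.03825108&.78483766&.96174891&.96190189\\
3&.95062954&.05066907&.71498646&.94937882&.94977133\\
4&.94233556&.06004177&.66226497&.94004226&.94061556\\
5&.93652278&.06711599&.62247247&&.93403618\\
6&.93257542&.07245539&.59243832&.92803111&\\
7&.93002643&.07648540&.56976951&&.92576515\\
10&.92774041&.08355571&.52999893&.91816342&
\end{array}
\]

Next put
\[
\cG(k,\ell)=\cH_\ell\circ\cH_k,\qquad
\cG(k,\ell,m)=\cH_m\circ\cG(k,\ell).
\]
For a gadget, write $(b,o,t,n,s_0,s_1)$ for the sizes of
$B,O,P_0,N,S_0,S_1$. The gadgets $\cH_k$ have $o=t$, $s_0=26t/8$, and
$s_1=19t/8$. When the signed factor is one of the $\cH_k$,
Lemma~\ref{lem:merge} gives
\begin{equation}\label{eq:rec2}
\begin{aligned}
b^*&=bb'+\tfrac t8(3s_0'+5s_1'),\\
o^*&=no'+\tfrac t8(8n'+5s_0'+3s_1'+45t'),\\
t^*&=bt'+\tfrac t8(8n'+5s_0'+3s_1'),\\
n^*&=nn',\\
s_0^*&=ys_0'+\tfrac t8(23n'+3b'+5t'),\\
s_1^*&=ys_1'+\tfrac t8(14n'+5b').
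\end{aligned}
\end{equation}
Rounding down again, we obtain the following lower bounds. The last two
rows belong to Section~\ref{sec:blanks}.
{\small
\[
\begin{array}{l|cccccc}
&b&o&t&n&s_0&s_1\\ \hline
\cG(2,3)&.91995768&.08368109&.08179262&.56114830&.25184756&.18631168\\
\cG(2,3,4)&.87957090&.13038140&.12441422&.37162886&.35739563&.26862487\\
\cG(2,4)&.91294613&.09208468&.08987895&.51977048&.27544157&.20397322\\
\cG(2,4,6)&.86811192&.14686124&.13949444&.30793194&.39276692&.29654121\\
\cG(4,6)&.89055852&.12073760&.11668932&.39235114&.34737091&.25898297\\
\cG(4,6,10)&.85061612&.17787338&.16729590&.20794568&.44719290&.34166628\\ \hline
\cG^+(2,4)&.91294613&.09208468&.08987895&.51977048&.27551284&.20402530\\
\cG^+(2,4,7)&.86671939&.14991285&.14236695&.29614937&.39983704&.30209241
\end{array}
\]}

By Lemma~\ref{lem:code}, the product code of a gadget with itself has
normalized size
\begin{equation}\label{eq:M}
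M=b^2+2on+2t(s_0+s_1).
\end{equation}
If this code lies in $C_7^d$, its rate exceeds $\theta$ as soon as
$M>(\theta^5/367)^{d/5}$. The three comparisons are as follows.
\[
\begin{array}{l|c|c|c|c|c}
\text{gadget}&d&M\ge&\theta&\theta^5/367<&(\theta^5/367)^{d/5}<\\ \hline
\cG(2,3,4)&90&1.0263236&3.258806&1.0014436&1.026307\\
\cG(2,4,6)&120&1.0363741&3.258836&1.0014897&1.036373\\
\cG(4,6,10)&200&1.0614695&3.258837&1.0014912&1.061416
\end{array}
\]
This establishes the three bounds on independence numbers in
Theorem~\ref{thm:main}.

\section{Continuing with partial words}\label{sec:blanks}

Since $Z'$ is arbitrary in Lemma~\ref{lem:signed}, its coordinates can
be left empty and filled later from a much longer code. This use of
partial words, and the next lemma, are taken
from~\cite[Lemma~1]{pulikkoonattu}.

Fix $\lambda>1$. Let $G^+$ be $C_7^5$ together with one further vertex,
the \emph{blank}, which is adjacent to all others and has weight
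$\lambda$.

\begin{lemma}\label{lem:blank}
If $(G^+)^k$ has an independent set $D$ with at least two elements and
weight at least $\lambda^k$, then $\Theta(C_7)^5\ge\lambda$.
\end{lemma}

\begin{proof}
Let $d(u)$ be the number of nonblank coordinates of $u\in D$. Then
$1\le d(u)\le k$ and $\sum_u\lambda^{-d(u)}\ge1$. Put
$\alpha_m=\alpha(C_7^{5m})$ and $\alpha_0=1$. For $m\ge k$, extend each
$u$ to length $m$ with blanks, and fill its $m-d(u)$ blanks with the
words of a maximum independent set. Words obtained from different
elements of $D$ are nonconfusable in a coordinate where both elements
are nonblank. Hence $\alpha_m\ge\sum_u\alpha_{m-d(u)}$. The inequality
$\alpha_m\ge\lambda^{m-k}$ is trivial for $m<k$ and now follows for all
$m$ by induction.
\end{proof}

Take $\rho=1.0015174$ and $\lambda=367\rho$, so that
$\lambda>3.258854^5$. Repeat Section~\ref{sec:iteration} in the powers
of $G^+$, with each $Z'$ consisting of the all-blank word. If that word
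has length $k$, its normalized weight is $\rho^k$.
In~\eqref{eq:rec1} only $y$ changes, and its new values are bounded
below by the column $y_k^+$. Formulas~\eqref{eq:rec2} then give the rows
$\cG^+(2,4)$ and $\cG^+(2,4,7)$. By~\eqref{eq:M}, the product code of
$\cG^+(2,4,7)$ with itself has normalized weight
\[
M\ge M_0=1.0398588
\]
in $(G^+)^{26}$.

We make this code into a gadget. It is built from six signed gadgets.
Reorder the coordinates so that their lengths are $2,2,4,4,7,7$, and
mark their sets with superscripts $1,\ldots,6$. For $j=0,1$, put
\begin{align*}
\widehat P_j&=\bigcup_{\ell=1}^6
N^1\times\cdots\times N^{\ell-1}\times P_j^\ell\times
N^{\ell+1}\times\cdots\times N^6,\\
\widehat S_j&=\bigcup_{\ell=1}^6
N^1\times\cdots\times N^{\ell-1}\times S_j^\ell\times
\{\text{all-blank word}\},
\end{align*}
and let $\widehat N=N^1\times\cdots\times N^6$.

In Lemmas~\ref{lem:code} and~\ref{lem:merge}, the sets $O$ and $O'$
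enter only through $O\times N'$ and $N\times O'$, and
$N^*=N\times N'$. So if we choose $O=P_j$ in all six signed gadgets, the
code is $\widehat B\mathbin{\dot\cup}\widehat P_j$, where $\widehat B$
does not depend on $j$. Thus $\widehat B$, $\widehat P_0$, and
$\widehat P_1$ are independent, and $\widehat B\perp\widehat P_j$ for
both $j$.

Any two parts of the displayed unions with indices $\ell<\ell'$ are
separated in the $\ell$-th factor, and each part with index $\ell$ is
separated from $\widehat N$ in that factor. For equal indices we have
$S_0^\ell\perp S_1^\ell$ and $P_j^\ell\perp S_{j+1}^\ell$. Hence these
sets form a gadget with $\widehat O=\widehat P_0$.

Write $\tau=|\widehat P_0|$ and $\xi=|\widehat N|+|\widehat S|$. Then
\[
\tau=2n_2n_4n_7\,(t_2n_4n_7+n_2t_4n_7+n_2n_4t_7)\ge0.0479985 .
\]
Let $m_k=45t_k/8$ be the size of $S$ in $\cH_k$. By~\eqref{eq:rec1} we
have $n_k+m_k=1$ exactly. In particular $t_k\le m_k$, so $\tau$ is at
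most a partial sum in the expansion of
$(n_2+m_2)^2(n_4+m_4)^2(n_7+m_7)^2=1$. The same identity gives
\begin{align*}
\xi={}&1+m_2(\rho^{24}-1)+n_2m_2(\rho^{22}-1)+n_2^2m_4(\rho^{18}-1)\\
&+n_2^2n_4m_4(\rho^{14}-1)+n_2^2n_4^2m_7(\rho^{7}-1)
\ \ge\ \xi_0=1.023653 .
\end{align*}

The product code of this gadget with itself lies in $(G^+)^{52}$. Since
$\tau\le1<M_0$, its normalized weight satisfies
\[
(M-\tau)^2+2\tau\xi\ge(M_0-\tau)^2+2\tau\xi_0 .
\]
The right side increases with $\tau$ for $\tau\ge M_0-\xi_0=0.0162058$.
The weight is therefore at least
\[
0.9918603^2+2\cdot0.0479985\cdot1.023653>1.082054>1.082037>\rho^{52}.
\]
Lemma~\ref{lem:blank} gives $\Theta(C_7)^5\ge\lambda>3.258854^5$, which
completes the proof of Theorem~\ref{thm:main}.

\section{Verification}\label{sec:verification}

The proof uses no external data. Beyond the steps written out above, it
has three finite ingredients: the table of the $39$ words $c(k)$, the
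five neighborhoods in~\eqref{eq:nbrs}, and the numerical bounds of
Sections~\ref{sec:iteration} and~\ref{sec:blanks}. Each neighborhood is
found in one pass through the list of words, allowing for shifts and
signs. Each entry in the two tables of sizes can be checked by
substituting earlier printed entries into~\eqref{eq:rec1}
or~\eqref{eq:rec2}, starting from the exact values for $\cH_1$. Since
all entries are rounded down, no separate analysis of rounding errors is
needed.

\section*{Statement on the use of large language models}

A large language model produced the constructions, proofs, and
calculations in this note. No program was run, and the finite checks
have not been repeated by machine.

\end{document}
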